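# How Many Interconnections, and Where? Tight Expressive Efficiency of Connectivity in Dilated Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interconnecting two dilated convolutional networks is known to make them more expressive than their sum. It has remained open whether each further interconnection helps, and whether its location matters. We answer both questions for convolutional arithmetic circuits, with bounds that are tight up to constants in the exponent. The competing model may use any number of mode trees, any depth and any real weights, and is restricted only in where it joins different trees. For every $m$, two networks of constant width with $N$ inputs and $m$ interconnections realize a function that requires size $\exp(\Omega(N^{1/(2m+1)}))$ when only $m-1$ interconnections are allowed. Smaller models predict this function essentially no better than the constant zero. Conversely, size $N\exp(O(N^{1/(2m+1)}))$ always suffices. We also determine the cost of moving interconnections to any prescribed set of layers, for every pair of dilation orders. Delaying an interconnection by $d$ layers costs a factor doubly exponential in $d$, up to a ceiling set by the mismatch between the dilations.

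## 1 Introduction

An architectural feature is *expressively efficient* if giving it up forces a super-linear increase in size. The most informative results of this kind are hierarchy theorems, which show that every additional unit of the feature is valuable. For depth, exponential hierarchies are known in Boolean circuits (e.g. Rossman et al. (2015)), multilinear circuits (Chillara et al. (2018)) and ReLU networks (Safran (2026)).

Cohen et al. (2017) initiated the corresponding study of *connectivity*. They showed that two dilated convolutional networks exchanging channels at intermediate layers can imitate exponentially many hybrid trees, and derived a nearly quadratic gap in width over the unconnected networks. In their experiment, accuracy kept improving as interconnections were added. Their bound, however, is the same for one interconnection as for many, and the only competitors it covers are the two original networks and their sum.

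Later lower bounds concern a single tree or a sum of trees. Garzón Mora and Haase (2026) study the cost of converting one tree format into another. Zhao et al. (2026) separate decomposable probabilistic circuits from circuits that follow one tree. Chatterjee et al. (2024) prove exponential lower bounds for sums of tensor trains with different mode orders. Zhu et al. (2026) obtain exponent $N^{1/3}$ against sums of arbitrary trees, even under approximation, for a function with a small branching program. In our terms, these competitors have no interconnections. The depth hierarchy of Chillara et al. (2018) concerns a different resource: its hard polynomials are read-once formulas, which a single tree of constant width realizes.

In this paper the competitor is itself interconnected. We prove that interconnections form an exponential hierarchy, find its exact exponent, and determine where the interconnections must be placed. Neither extra depth nor extra branches can replace a missing one. As in the separation of Cohen et al. (2017), the convolutional operator is a product.

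## 2 Summary of Our Analysis and Contributions

Sec. 4 describes the interconnected network $\mathcal M$ and defines the *mismatch* between its two dilation orders. Sec. 5 defines the competitors, which join arbitrary trees at *junctions*. In sec. 6 we introduce a *pairing function* realized by $\mathcal M$. We show that every small decomposition correlating with it has a path that meets a junction near each of the relevant layers (theorem 1). Two simulation procedures then give matching upper bounds.

The lower bound uses ranks of randomly chosen matricizations, following Raz (2009). Adapting the random matricization to pairings computed by the target is an idea of Dvir et al. (2012), also used by Chillara et al. (2018). Charging rank to unbalanced gates goes back to Raz et al. (2008); see also Zhu et al. (2026). Our new ingredient is a random matricization, built from just two dilation orders, that unbalances every sufficiently large and finely divided tree with exponentially high probability. One distribution serves all scales at once.

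The main contributions are as follows.

- **Number.** At constant width, the worst-case cost of using fewer than $m$ interconnections is $\exp(\Theta(N^{1/(2m+1)}))$, up to a factor linear in $N$. A network with exactly $m$ interconnections attains it (corollary 1). For $m=1$ the exponent agrees with that of Zhu et al. (2026). We know of no earlier separation of this kind for $m\ge2$.
- **Location.** For all pairs of dilation orders, all interconnected layers and all sets of permitted junction heights, an explicit formula gives the cost of simulation (theorem 2).
- **Robustness.** The hard functions use shared weights and are hard on average under uniform inputs. For exact realization, almost all weights are hard (app. C).

## 3 Preliminaries

Logarithms are in base two, and $N=2^L$. *Positions* $0,\dots,N-1$ are identified with their $L$-bit expansions. For a set $E$ of bit indexes, an *$E$-cube* is a maximal set of positions that agree on all bits outside $E$. It has $2^{|E|}$ elements.

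For a real function $f$ on positions and a set $\nu$ of positions, we write $f(\nu)=\sum_{i\in\nu}f(i)$ and $\|f\|_\nu^2=\sum_{i\in\nu}f(i)^2$. If $V,V'$ are spaces of functions of disjoint sets of variables, $V\otimes V'$ is the span of their products.

We use two standard facts.

- *Eckart–Young.* A Hadamard matrix $H$ of order $\Lambda$ has all singular values equal to $\sqrt\Lambda$. Hence the mean squared entry of $H-G$ is at least $1-\operatorname{rank}(G)/\Lambda$.
- *Bounded differences* (McDiarmid (1989)). Suppose $\Psi$ depends on $\kappa$ independent variables, and changing one of them changes $\Psi$ by at most $C$. Then $\Pr[\Psi\le\mathbb E\Psi-y]\le\exp(-2y^2/(\kappa C^2))$ for $y\ge0$.

## 4 Dilated Convolutional Networks

### 4.1 Interconnected Architecture

We recall the model of Cohen et al. (2017). A *dilation order* is a bijection $\pi:\{1,\dots,L\}\to\{0,\dots,L-1\}$. The corresponding network has $r\ge2$ channels, with $r$ even. It takes inputs $\mathbf h^{(0)}[i]\in\mathbb R^r$ and computes
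$$h^{(l)}[i]_\gamma=\big\langle \mathbf a^{l,\gamma,\mathrm I},\mathbf h^{(l-1)}[i-2^{\pi(l)}]\big\rangle\cdot\big\langle \mathbf a^{l,\gamma,\mathrm{II}},\mathbf h^{(l-1)}[i]\big\rangle .$$
The function it realizes is the first output coordinate at time $N-1$. The *baseline* order is $\pi(l)=l-1$.

Put $P_t=\{\pi(1),\dots,\pi(t)\}$. The computation follows a mode tree $T$ whose nodes of height $t$ are the $P_t$-cubes. The first and second children of such a node have bit $\pi(t)$ equal to $0$ and $1$ respectively.

Let $\bar\pi$ be a second order, with sets $\bar P_t$ and tree $\bar T$. Choose layers $0=l_0<l_1<\dots<l_J<L$, with $J\ge1$, such that $P_{l_j}=\bar P_{l_j}$. The *mixed network* $\mathcal M$ runs both networks, exchanges half of their channels after each of the layers $l_1,\dots,l_J$, and sums the outputs. We say it has $J$ interconnections. The common nodes of heights $l_1,\dots,l_J$ are its *mixture nodes*. For $a<l_J$, we denote by $l(a)$ the least $l_j$ greater than $a$.

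### 4.2 Dilations and Mismatch

**Definition 1.** Let $E_t=P_t\cup\bar P_t$ and $t(a)=\max\{t:|E_t|\le a\}$. The *mismatch* at height $a$ is $w(a)=a-t(a)$.

In words, there are cubes of size $2^a$ that each of $T$ and $\bar T$ tiles with $2^{w(a)}$ nodes. The function $t(\cdot)$ is non-decreasing, and $w(l_j)=0$. Since $E_t$ gains at most two elements per step,
$$w(l_{j-1}+i)\le\lceil i/2\rceil\le (l_j-l_{j-1})/2\qquad\text{for }0\le i<l_j-l_{j-1}.\tag{1}$$
The first inequality is an equality when $\bar\pi$ reverses $\pi$ on layers $l_{j-1}+1,\dots,l_j$. Such reversals are the family analyzed by Cohen et al. (2017).

## 5 General Mixed Decompositions

**Definition 2.** A *general decomposition* is a finite directed acyclic graph of *cells*. Each cell $c$ has a *scope*, which is a set of positions, and holds a finite-dimensional space $V_c$ of functions of the inputs in its scope. There are three types of cells:

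- An *input cell* has a single position as its scope and holds any such space.
- A *product cell* has two children $c',c''$ whose scopes partition its own, and $V_c\subseteq V_{c'}\otimes V_{c''}$.
- A *junction* has any positive number of children $c'$, all with the same scope as $c$, and $V_c\subseteq\sum_{c'}V_{c'}$.

The root is a junction whose scope contains all positions, and the functions in its space are said to be *realized*. All other junctions are *inner*. The *size* is $\sum_c\max\{1,\dim V_c\}$. The *height* of a cell is $\lceil\log|\text{scope}|\rceil$. The *mixing depth* is the largest number of inner junctions on a directed path.

Mixing depth zero already includes every sum of tree decompositions, with arbitrary trees and core tensors. With unrestricted mixing depth, the definition covers all smooth decomposable circuits with real weights.

The network $\mathcal M$ is a general decomposition of size $O(Nr)$ and mixing depth $J$. Each interior node of $T$ or $\bar T$ is a product cell spanned by its $r$ channels. Each mixture node carries a junction with two children and dimension at most $2r$.

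A *hybrid tree* of a general decomposition is obtained by starting at the root and keeping both children of every product cell and one child of every junction. The *segment* of a cell is the binary tree obtained by descending from it through product cells, stopping at input cells and junctions. The segment of a junction or an input cell is thus a single leaf.

## 6 Expressive Efficiency Analysis

We begin with the hard function. Assume $r\ge128$, and set $p=\lfloor(\log r-5)/2\rfloor$, so that $p\ge(\log r)/9$. Each position $i$ holds a letter
$$(b_i,z_i,u_i)\in\Sigma:=\{0,1\}\times\{0,1\}\times\mathbb F_2^p,$$
encoded as a one-hot vector. We call $b_i$ the *selector*, $z_i$ the *presence bit* and $u_i$ the *value*. Random inputs are uniform on $\Sigma^N$.

**Definition 3.** The selectors determine a mode tree $H$. Between a mixture node of height $l_j$ and height $l_{j-1}$, it follows $T$ if the last position of that mixture node has selector $0$, and $\bar T$ otherwise. Above height $l_J$ it follows $T$.

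Each position with $z_i=1$ sends a token up $H$. A non-root node that receives one token passes it on. A non-root node that receives two tokens *pairs* them and passes on nothing. The *pairing function* of $\mathcal M$ is
$$F=\prod_{\text{pairs }\{i,i'\}}(-1)^{\langle u_i,u_{i'}\rangle}.$$

**Claim 1.** $\mathcal M$ realizes $F$ on $\Sigma^N$, with weights in $\{0,\pm1\}$ that are shared across time.

The weights are given in app. A. Since $F=\pm1$, the zero function has mean squared error $1$. The next theorem says that a small decomposition can hardly do better, unless it has junctions in the right places.

**Theorem 1.** *Let $r\ge128$, let $q\ge1$ be a power of two, and let $d\ge1$ be an integer. Let $a_1<\dots<a_m<l_J$ be heights with $2^{w(a_i)}\ge2q$. Assume that the windows*
$$I_i=\{a_i+1,\dots,l(a_i)+d-1\}$$
*are pairwise disjoint and that $l(a_m)+d\le L$. Consider a general decomposition of size $S$ in which no directed path meets, for every $i$, an inner junction with height in $I_i$. Then every function $G$ it realizes satisfies*
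$$\mathbb E(F-G)^2\ \ge\ 1-S\left(2\exp(-2^{d-23})+2^{-pq/256}\right).\tag{2}$$

**Proof sketch** (complete proof in app. B.1). Color the two members of each pair with opposite signs. Matricizing by color turns $F$ into a Hadamard matrix. A cell whose scope has a large color imbalance contributes little rank. We correlate the signs so that the coloring detects a frame of Haar-type functions derived from the two dilation orders. As a result, every large segment with small leaves contains an unbalanced cell, except with exponentially small probability. The hypothesis on paths places such a segment in every hybrid tree. ∎

We now prescribe a set $A\subseteq\{1,\dots,L-1\}$ of heights at which inner junctions are permitted. For each interconnection $j$, define
$$\begin{aligned}
d_j&=\min\{a-l_j:\ a\in A\cup\{L\},\ a\ge l_j\},\\
\alpha_j&=\max\big(\{l_{j-1}\}\cup\{a\in A:a<l_j\}\big),\\
w_j&=\max\{w(a):\ \alpha_j\le a<l_j\}.
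\end{aligned}$$
Thus $d_j$ is the delay until the next permitted height. The quantity $w_j$ is the largest mismatch still to be crossed after the previous permitted height or interconnection. Put
$$K=\max_{1\le j\le J}\ \min\left\{2^{d_j},\ (2^{w_j}-1)\log r\right\}.\tag{3}$$

**Theorem 2.** *Let $c_0=2^{-23}$. For every mixed network $\mathcal M$ and every set $A$:*

*(i) every function of $\mathcal M$ is realized by a general decomposition of size at most $72Nr\cdot16^K$ whose inner junctions have heights in $A$;*

*(ii) if $r\ge128$, every function $G$ realized by a decomposition of size $S$ whose inner junctions have heights in $A$ satisfies $\mathbb E(F-G)^2\ge1-3Se^{-c_0K}$.*

**Proof sketch** (complete proof in app. B.2). There are two ways to dispose of an interconnection. One can carry all hybrids up to the next permitted height, or run both networks inside a single third tree. Their costs are the two terms in eq. 3. Theorem 1 shows that nothing is substantially cheaper. ∎

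For example, suppose that the dilations are reversed within a group of $k$ layers ending at an interconnection. Junctions placed earlier, even by a single layer, leave $w_j=\lfloor k/2\rfloor$ unchanged. A junction placed $d$ layers later costs $2^{\Theta(2^d)}$, until this reaches the ceiling $r^{\Theta(2^{k/2})}$.

Finally, we let the competitor choose its own locations, possibly different ones on different paths, and restrict only their number.

**Corollary 1.** *Let $m\ge1$, $r\ge128$ and $N\ge(\log r)^{2m+2}$. Put $K_m=\big(N(\log r)^{2m}\big)^{1/(2m+1)}$.*

*(i) Every function of every mixed network, with any number of interconnections, is realized with mixing depth at most $m-1$ and size at most $72Nr\cdot16^{K_m}$.*

*(ii) There is a mixed network with exactly $m$ interconnections whose pairing function satisfies*
$$\mathbb E(F-G)^2\ge1-3S\exp(-c_0K_m/4)$$
*for every $G$ realized with mixing depth at most $m-1$ and size $S$.*

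**Proof.** Let $Q=K_m/\log r$. Then $Q\ge\log r\ge7$ and $N=K_mQ^{2m}$.

(i) Let $A$ consist of those $l_j$ for which $2^{l_j-l_{j-1}}>Q^2$ and $2^{L-l_j}>K_m$. If there were $m$ of them, we would have $N>K_mQ^{2m}$. Hence $|A|\le m-1$.

For $l_j\in A$ we have $d_j=0$. For any other $j$, either $2^{d_j}\le K_m$, or $2^{w_j}\le Q$ by eq. 1. Thus $K\le K_m$. Now apply theorem 2(i), whose construction has at most one junction of each height on any path.

(ii) Take the even integer $k$ with $Q/2<2^{k/2}\le Q$. Then $2^{L-mk}\ge K_m>1$. Let $\pi$ be the baseline order, let $\bar\pi$ reverse each of the first $m$ groups of $k$ layers, and set $l_j=jk$.

Apply theorem 1 with $a_j=jk-1$, $q=2^{k/2-1}$ and $d=\min\{k,L-mk\}$. Here $w(a_j)=k/2$, and the windows $\{jk,\dots,jk+d-1\}$ are disjoint. A path with at most $m-1$ inner junctions misses one of them. Finally,
$$2^d\ge\min\{Q^2/4,K_m\}\ge K_m/4\qquad\text{and}\qquad pq\ge K_m/36,$$
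so eq. 2 gives the claim. ∎

The constants do not depend on $m$. At constant width, the separation is therefore super-polynomial for all $m\le\log N/(3\log\log N)$.

## 7 Conclusion

We determined, up to constants in the exponent, the cost of removing or relocating interconnections between two dilated convolutional arithmetic circuits. Every additional interconnection can yield an exponential gain, and the exponent $1/(2m+1)$ measures how these gains diminish. Eq. 3 identifies the interconnections that matter: those that follow a large mismatch and are not soon followed by another opportunity to mix.

Our constants are not optimized, and the lower bounds are asymptotic. They do not cover ReLU activations or products of overlapping receptive fields. The exact exponent for mixtures of three or more dilation orders remains open.

## A Derivation of the Pairing Function

We prove claim 1. For letters $\sigma=(b,z,u)$ and $\sigma'=(b',z',u')$, define
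$$\sigma*\sigma'=(b',\ z\oplus z',\ zu+z'u'),\qquad \operatorname{sg}(\sigma,\sigma')=(-1)^{zz'\langle u,u'\rangle}.$$
Each node will have a *state* $\mathbf y\in\mathbb R^\Sigma$ that is a linear function of its channels. At a leaf, the state is the input.

Suppose the two children of a node have states $\mathbf y'$ and $\mathbf y''$. The node computes the $|\Sigma|^2$ channels $y'_\sigma y''_{\sigma'}$, and its state is
$$y_\rho=\sum_{\sigma*\sigma'=\rho}\operatorname{sg}(\sigma,\sigma')\,y'_\sigma y''_{\sigma'}.$$
Each channel is a product of two linear forms, as the architecture requires.

Since $2|\Sigma|^2=2^{2p+5}\le r$, we can keep one copy of these channels in the exchanged half and another in the retained half. After an interconnection, both networks therefore have access to both states. Both adopt the state whose coordinate $\rho$ comes from $T$ if $\rho$ has selector $0$, and from $\bar T$ otherwise.

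By induction, every state is a signed one-hot vector, and its selector is that of the node's last position. Thus each mixture node adopts exactly the state of the branch chosen by $H$. At a node of $H$:

- the presence bit records whether a token is passed on;
- if one is, the value is that token's value;
- the sign is the product of the signs of all pairs formed at or below the node.

Summing the coordinates of a state gives its sign. In the last layer, the first network multiplies these sums for its two children, and the second network outputs zero. The result is $F$. All weights lie in $\{0,\pm1\}$ and are independent of time. ∎

## B Deferred Proofs

### B.1 Proof of Theorem 1

We define a random coloring, bound its characteristic function, deduce that it unbalances trees, and then convert imbalance into approximation error.

**The coloring.** Let $e_t=|E_t|-t$, so that $|e_t-e_{t-1}|\le1$. Put $h_t=\min\{q,2^{e_{t-1}}\}$.

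Suppose $\pi(t)\notin E_{t-1}$. Each $(E_{t-1}\cup\{\pi(t)\})$-cube is then a union of $2^{e_{t-1}}$ nodes of $T$ of height $t$. Split these nodes, in any fixed way, into *regular bundles* of $h_t$ nodes each. If instead $\pi(t)\in E_{t-1}$, each node of height $t$ forms an *irregular bundle* on its own. Define the bundles of $\bar T$ in the same way, and regard them as distinct from those of $T$.

Give each bundle $g$ an independent uniform sign $\varepsilon_g$. Draw a uniform input and form the pairs of def. 3. If a pair is formed at a node of $g$, color the member from the first child $\varepsilon_g$ and the other member $-\varepsilon_g$. Color unpaired positions $0$. This defines a coloring $\chi$, which is independent of the values $u_i$.

A bundle of height $t$ with $l_{j-1}<t\le l_j$ lies inside a single mixture node of height $l_j$, because $E_t\subseteq P_{l_j}$. We call the bundle *active* if that mixture node selects its tree. This happens with probability $1/2$.

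For the next two claims, fix a height $a<l_J$ with $2^{w(a)}\ge2q$. Write $s=2^a$ and $t_0=t(a)$. Then $|E_{t_0+1}|\ge a+1$, and so $|E_{t_0}|\ge a-1$. Consequently,
$$2^{e_{t_0}}\ge q,\qquad q\,2^{t_0}\le s/2.\tag{4}$$

Let $\Pi_t$ be the operator that averages a function over $E_t$-cubes, and let $\Pi=\Pi_{t_0+1}$. Call the mixture nodes of height $l(a)$ *blocks*. Each $E_{t_0+1}$-cube has at least $2s$ elements. It lies inside a block, since $t_0+1\le l(a)$. Define
$$\Psi(f)=\sum_{\text{blocks }\mu}\min\left\{1,\ \|f-\Pi f\|_\mu^2/s\right\}.$$

**Claim 2.** *For every function $f$ from positions to $[-1,1]$,*
$$\left|\mathbb E\exp\big(\mathrm i\langle\chi,f\rangle/(4q)\big)\right|\le\exp(-2^{-10}\Psi(f)).$$

**Proof.** Throughout the proof, $g$ ranges over the regular bundles of heights $t\le t_0+1$. Let $\psi_g$ equal $1$ on the first children of the nodes of $g$, $-1$ on their second children, and $0$ elsewhere. Then $\|\psi_g\|^2=h_t2^t$. Put $\hat f_g=\langle\psi_g,f\rangle/\|\psi_g\|$.

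*Step 1: a frame inequality.* We show that for each block $\mu$,
$$\sum_{g\text{ inside }\mu}\hat f_g^{\,2}\ \ge\ \|f-\Pi f\|_\mu^2,\tag{5}$$
where the sum includes bundles of both trees.

Let $M$ and $\bar M$ average over the bits $\pi(t)$ and $\bar\pi(t)$ respectively. These operators and $\Pi_{t-1}$ are commuting orthogonal projections acting within each block, and $\Pi_t=M\bar M\Pi_{t-1}$. Hence
$$\|(\Pi_{t-1}-\Pi_t)f\|_\mu^2\le\|(I-M)\Pi_{t-1}f\|_\mu^2+\|(I-\bar M)\Pi_{t-1}f\|_\mu^2.$$

If $\pi(t)\in E_{t-1}$, the projection $(I-M)\Pi_{t-1}$ is zero. Otherwise, its range is spanned by one function for each $(E_{t-1}\cup\{\pi(t)\})$-cube. That function is the sum of $\psi_g$ over the height-$t$ bundles of $T$ in the cube. These $\psi_g$ have disjoint supports. So the first term on the right is at most the sum of $\hat f_g^{\,2}$ over the height-$t$ bundles of $T$ inside $\mu$.

The second term is bounded in the same way using $\bar T$. Summing the orthogonal increments over $t\le t_0+1$ gives eq. 5.

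*Step 2: averaging over signs.* Let
$$X_g=\frac1{4q}\sum(f(i)-f(i')),$$
where the sum is over the pairs formed in $g$, with $i$ from the first child. Then $|X_g|\le h_t/(2q)\le1/2$. Define
$$\lambda_t=q\,2^{t-1-t_0}/h_t,\qquad \omega_t=2^{t-2-t_0}.$$
By eq. 4 and $|e_t-e_{t-1}|\le1$, we have $2^{e_{t-1}}\ge q\,2^{t-1-t_0}$. Hence $\lambda_t\le1$. Moreover,
$$\lambda_tX_g^2\le\omega_t/2,\qquad \sum_{t\le t_0+1}\omega_t\le1.$$

Averaging $\exp(\mathrm i\langle\chi,f\rangle/(4q))$ over the signs gives a product of cosines, one for each bundle. Discard the factors of all bundles outside the range of $g$, and use $0\le\cos x\le e^{-x^2/2}$ for $|x|\le1/2$. The absolute value of the product is then at most
$$Z:=\prod_g\exp(-\lambda_tX_g^2/2),$$
where $t$ denotes the height of $g$.

*Step 3: averaging over presence bits.* Fix the selectors, and write $\mathbb E'$ for the expectation over presence bits. Active bundles of equal height have disjoint supports, so their variables $X_g$ are independent. Apply Hölder's inequality across heights with weights $\omega_t$, followed by $e^{-x}\le1-x/2$ on $[0,1]$:
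$$\mathbb E'Z\le\prod_{g\text{ active}}\Big(\mathbb E'\exp\big(-\lambda_tX_g^2/(2\omega_t)\big)\Big)^{\omega_t}\le\exp\Big(-\frac14\sum_{g\text{ active}}\lambda_t\,\mathbb E'X_g^2\Big).$$

A non-root node $\nu$ of $H$ passes on the token of any given $i\in\nu$ with probability $1/(2|\nu|)$. This follows by induction: the child containing $i$ must pass that token on, and the other child must contain an even number of tokens.

The two children of a node are independent, so an active bundle has
$$\mathbb E'X_g=\frac{\langle\psi_g,f\rangle}{4q\,2^{t+1}}.$$
Together with eq. 4, this gives
$$\lambda_t\,\mathbb E'X_g^2\ge\lambda_t(\mathbb E'X_g)^2=\frac{\hat f_g^{\,2}}{128\,q\,2^{t_0}}\ge\frac{\hat f_g^{\,2}}{64s}.$$
Thus $\mathbb E'Z\le\prod_\mu e^{-W_\mu}$, where $W_\mu$ is the sum of $\hat f_g^{\,2}/(256s)$ over the active bundles inside $\mu$.

*Step 4: averaging over selectors.* The variable $W_\mu$ depends only on selectors inside $\mu$, so these variables are independent. Let $W_\mu^*$ be the same sum taken over active and inactive bundles alike. Then $0\le W_\mu\le W_\mu^*$ and $\mathbb EW_\mu=W_\mu^*/2$. By convexity,
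$$\mathbb Ee^{-W_\mu}\le\tfrac12\big(1+e^{-W_\mu^*}\big)\le\exp\big(-\tfrac14\min\{1,W_\mu^*\}\big).$$
Eq. 5 gives $W_\mu^*\ge\|f-\Pi f\|_\mu^2/(256s)$, and the claim follows. ∎

Call a set $\nu$ of positions *balanced* if $|\chi(\nu)|\le q/256$.

**Claim 3.** *Let $R$ be a fixed binary tree of sets of positions, in which every interior node is the disjoint union of its two children. Suppose its leaves have at most $s$ elements and its root has at least $2^{l(a)+d-1}$ elements. Then all nodes of $R$ are balanced with probability at most $2\exp(-2^{d-23})$.*

**Proof.** The bound exceeds $1$ when $d<5$, so assume $d\ge5$. Put $\kappa=2^{d-5}$, and let $\beta=2^{l(a)}\ge2s$ be the size of a block.

*Step 1: cutting $R$ into pieces.* Repeatedly pick a lowest node that contains at least $s/2$ unassigned positions, and assign those positions to a new piece. Each piece has between $s/2$ and $s$ elements, and fewer than $s/2$ positions remain at the end. Since $\beta2^{d-1}/s$ is an integer, there are at least that many pieces.

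Each piece equals its picked node minus the maximal picked nodes strictly below it. Every picked node is subtracted in at most one piece. So at least half of the pieces involve at most one subtraction, and we call these *simple*.

The simple pieces cover at least $\beta2^{d-3}=4\kappa\beta$ positions. If all nodes of $R$ are balanced, then $|\chi(Y)|\le q/128$ for every simple piece $Y$.

*Step 2: choosing pieces spread over many blocks.* We choose simple pieces $Y_1,\dots,Y_\kappa$ one at a time. Let $n_\mu$ be the number of positions chosen so far in block $\mu$, and call $\mu$ *full* if $n_\mu\ge s$.

At every stage there are at most $\kappa$ full blocks. Together with the chosen pieces, they cover at most $2\kappa\beta$ positions. Hence some simple piece has at least half of its elements outside this set, and we choose it next.

Each choice increases $\sum_\mu\min\{2s,n_\mu\}$ by at least $s/4$. At the end, therefore,
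$$\sum_\mu\min\{1,n_\mu/s\}\ge\kappa/8.\tag{6}$$

*Step 3: a random test function.* Let $\theta_1,\dots,\theta_\kappa$ be independent. Each equals $0$ with probability $1/2$, and $1$ or $-1$ with probability $1/4$ each. Put $f_\theta=\sum_i\theta_i\mathbf 1_{Y_i}$.

A piece fills at most half of any $E_{t_0+1}$-cube, so
$$\|\mathbf 1_{Y_i}-\Pi\mathbf 1_{Y_i}\|_\mu^2\ge|Y_i\cap\mu|/2.$$
It follows that $D_\mu:=\|f_\theta-\Pi f_\theta\|_\mu^2/s$ has mean at least $n_\mu/(4s)$. Also $D_\mu\le n_\mu/s$, which implies $\min\{1,D_\mu\}\ge D_\mu/\max\{1,n_\mu/s\}$. By eq. 6, $\mathbb E\Psi(f_\theta)\ge\kappa/32$.

If $f$ and $f'$ differ only in the coefficient $\theta_i$, then
$$\left|\|f-\Pi f\|_\mu^2-\|f'-\Pi f'\|_\mu^2\right|=\left|\langle f-f',(I-\Pi)(f+f')\rangle_\mu\right|\le8|Y_i\cap\mu|.$$
So $\Psi$ changes by at most $8$. The bounded differences inequality gives $\Pr[\Psi(f_\theta)\le\kappa/64]\le\exp(-2^{-17}\kappa)$. Consequently,
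$$\mathbb E_\theta\exp(-2^{-10}\Psi(f_\theta))\le2\exp(-2^{-17}\kappa).\tag{7}$$

*Step 4: from characteristic functions to probabilities.* We use a non-negative kernel, in the manner of Esseen (1966). Since $\mathbb Ee^{\mathrm i\theta_ix}=\cos^2(x/2)$, claim 2 and eq. 7 give
$$\mathbb E_\chi\prod_{i=1}^\kappa\cos^2\frac{\chi(Y_i)}{8q}=\mathbb E_\theta\mathbb E_\chi\exp\big(\mathrm i\langle\chi,f_\theta\rangle/(4q)\big)\le2\exp(-2^{-17}\kappa).$$
When all nodes of $R$ are balanced, every cosine has an argument of absolute value at most $2^{-10}$. The product is then at least $\exp(-2^{-19}\kappa)$. By Markov's inequality, this event has probability at most $2\exp(-2^{-18}\kappa)=2\exp(-2^{d-23})$. ∎

**Every hybrid tree contains a wide cell.** Return to the decomposition in theorem 1. Call a cell *$i$-wide* if its height is at least $l(a_i)+d$ and all leaves of its segment have height at most $a_i$.

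Suppose some hybrid tree contains no $i$-wide cell for any $i$. Start at its child of the root, which has height $L\ge l(a_m)+d$, and set $i=m$.

The current cell is not $i$-wide, so its segment has a leaf of height greater than $a_i$. This leaf is an inner junction, since input cells have height zero. Move to its child in the hybrid tree. If the height is still at least $l(a_i)+d$, repeat.

Eventually we pass a junction with height in $I_i$. If $i>1$, disjointness of the windows shows that this height is at least $l(a_{i-1})+d$, so we can continue with $i-1$. We obtain a path that meets all the windows, contrary to the hypothesis.

Call a cell balanced if its scope is balanced. Let $\mathcal B$ be the event that some hybrid tree consists entirely of balanced cells. Such a tree contains the whole segment of a wide cell. There are at most $S$ cells, so claim 3 gives
$$\Pr[\mathcal B]\le2S\exp(-2^{d-23}).\tag{8}$$

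**From imbalance to error.** Fix an outcome of the selectors, presence bits and signs outside $\mathcal B$. Call a cell *dead* if every hybrid tree rooted at it contains an unbalanced cell. The root is dead.

Every function in the space of a dead cell $c$ is a sum of products $\phi\cdot\phi'$ of the following kind. The factor $\phi$ belongs to the space of an unbalanced cell at or below $c$, and $\phi'$ depends on the remaining positions in the scope of $c$. This follows by induction, because a dead cell is itself unbalanced, or is a product cell with a dead child, or is a junction all of whose children are dead.

Fix a basis of each space and collect terms. Then $G$ is a sum of at most $S$ such products.

Now also fix the values at unpaired positions, and let $n$ be the number of pairs. View functions of the remaining values as matrices of order $\Lambda=2^{pn}$. Rows are indexed by the values at positions colored $+1$, and columns by the values at positions colored $-1$. Up to the order of rows and columns, the matrix of $F$ is a Kronecker power of $\big((-1)^{\langle u,u'\rangle}\big)_{u,u'}$. It is therefore a Hadamard matrix.

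Suppose the scope of $\phi$ contains $n_+$ positive and $n_-$ negative positions. The matrix of $\phi\cdot\phi'$ is a Kronecker product, and its rank is at most
$$2^{p\min\{n_+,n_-\}}\cdot2^{p\min\{n-n_+,\,n-n_-\}}=\Lambda\,2^{-p|n_+-n_-|}\le\Lambda\,2^{-pq/256}.$$
Thus
$$\operatorname{rank}(G)\le S\,2^{-pq/256}\Lambda.\tag{9}$$

The remaining values are uniform. By Eckart–Young, the conditional mean squared error is at least $1-S\,2^{-pq/256}$. On $\mathcal B$ the error is non-negative. Averaging and applying eq. 8 proves eq. 2. ∎

### B.2 Proof of Theorem 2

**Part (ii).** The statement is trivial if $K\le1$. Otherwise, take $j$ attaining the maximum in eq. 3. Then $d_j\ge1$ and $w_j\ge1$.

Choose $a$ with $\alpha_j\le a<l_j$ and $w(a)=w_j$. We have $l(a)=l_j$, and the window $\{a+1,\dots,l_j+d_j-1\}$ is disjoint from $A$. Apply theorem 1 with this single window, $d=d_j$ and $q=2^{w_j-1}$. Since $2^d\ge K$ and $pq\ge K/18$, the result follows.

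**Part (i).** Start from the decomposition of $\mathcal M$ described in sec. 5. We modify it in two stages.

*Stage 1: merging.* Consider each $j$ with $(2^{w_j}-1)\log r\le K$. Refine the chain $(E_t)$ to a chain of bit sets $(C_a)$ with $|C_a|=a$. Then $C_a\supseteq E_{t(a)}$.

For $l_{j-1}\le a\le l_j$, each $C_a$-cube $Y$ is a union of $2^{w(a)}$ nodes of $T$ of height $t(a)$. Let $U_Y$ be the tensor product of the spaces at these nodes. At height $l_{j-1}$ we use the space common to both networks, and at greater heights the span of the channels of $T$. Define $\bar U_Y$ from $\bar T$ in the same way, and put $V_Y=U_Y+\bar U_Y$.

For $a>l_{j-1}$, let $Y'$ and $Y''$ be the two $C_{a-1}$-cubes in $Y$. Since $t(a-1)\le t(a)$, we have $U_Y\subseteq U_{Y'}\otimes U_{Y''}$, and likewise for $\bar U_Y$. Hence
$$V_Y\subseteq V_{Y'}\otimes V_{Y''}.$$
At heights $l_{j-1}$ and $l_j$, the space $V_Y$ is the original common space.

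We may therefore compute the spaces at height $l_j$ with product cells $V_Y$ at all heights $\alpha_j<a\le l_j$, eliminating the junctions at $l_j$. If $\alpha_j=l_{j-1}$, the starting spaces are already available. Otherwise $\alpha_j\in A$, and we make each $V_Y$ of that height a junction with children $U_Y$ and $\bar U_Y$. Each of these children is built from its factors by a perfect binary tree of product cells.

After this stage, every cell has dimension at most $4r\cdot4^K$, because
$$2(2r)^{2^{w_j}}\le4r\cdot r^{2(2^{w_j}-1)}\le4r\cdot4^K$$
for each merged $j$.

Each height $a\ge1$ has at most five families of $N/2^a$ cells. Two are the original product cells, two build the spaces $U_Y$ and $\bar U_Y$, and one consists of junctions or merged cells. Including the inputs, there are at most $6N$ cells. Every junction has two children, and the children of every product cell have scopes of equal size.

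Call the heights in $A\cup\{L\}$ *permitted*. Every remaining junction at a forbidden height lies at some $l_j$ with $2^{d_j}\le K$.

*Stage 2: postponing.* Working upward, we replace each cell $c$ by a list of cells $c_i$, called its *versions*. We maintain linear maps $\rho_i:V_c\to V_{c_i}$ such that $\sum_i\rho_i(\phi)=\phi$ for all $\phi\in V_c$.

- An input cell is its own single version.
- A product cell gets one version for each pair of versions of its children. If those versions have maps $\rho$ and $\rho'$, the new version holds $(\rho\otimes\rho')(V_c)$, and its map is $\rho\otimes\rho'$. Its dimension is at most $\dim V_c$.
- A junction inherits the versions of both of its children $c',c''$. To obtain the maps, write the inclusion $V_c\subseteq V_{c'}+V_{c''}$ as a sum of linear maps into $V_{c'}$ and $V_{c''}$, and compose with the children's maps.
- If the height of $c$ is permitted, we then gather its versions under one junction holding $V_c$. This junction becomes the only version of $c$.

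Numbers of versions multiply at product cells and add at junctions. Before gathering, a junction at a permitted height has two versions. For any other cell, of height $a$, induction bounds the logarithm of the number of versions by
$$\sum_j2^{a-l_j}.$$
The sum runs over the remaining forbidden junction heights $l_j\le a$ for which no permitted height lies in $[l_j,a)$. For these $j$ we have $a-l_j\le d_j$. The terms are thus distinct powers of two, each at most $K$, and their sum is at most $2K$.

Each cell is therefore replaced by at most $3\cdot4^K$ cells. The total size is at most
$$6N\cdot4r\,4^K\cdot3\cdot4^K=72Nr\cdot16^K.$$

Finally, whenever a junction has another junction as a child, replace that child by its own children, and delete unreachable cells. This does not increase the size. All inner junctions now have heights in $A$. All scope sizes are powers of two, so every path contains at most one junction of each height. ∎

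## C Hardness for Almost All Weights

For exact realization, the lower bounds hold for almost all weights of $\mathcal M$. We use the polynomial argument of Cohen et al. (2017, app. C).

Consider all matrices that arise in the last part of app. B.1, over all selectors, presence bits, signs and unpaired values. There are finitely many. For the function realized by $\mathcal M$, the determinant of each is a polynomial in the weights. By claim 1, this polynomial is non-zero at the weights that realize $F$. Outside a set of weights of Lebesgue measure zero, all of these matrices are therefore non-singular.

Now take any decomposition as in theorem 1 for which the right-hand side of eq. 2 is positive. By eq. 8, some outcome lies outside $\mathcal B$. By eq. 9, every function the decomposition realizes has a singular matrix at that outcome. Hence the decomposition cannot realize the function of $\mathcal M$.

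For almost all weights, exact realization thus requires size at least $\frac13e^{c_0K}$ in the setting of theorem 2(ii), and at least $\frac13e^{c_0K_m/4}$ in the setting of corollary 1(ii).
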